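# On the Worst-Case Stream for Gaussian Above Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Above Threshold reports the first query in a stream whose noisy value exceeds a noisy threshold. For bounded queries, Lebensold, Precup and Balle found the worst case for each individual halting time. We ask which single stream is worst for the mechanism as a whole, and how much it leaks. We determine the privacy profile for streams of unlimited length, at all noise levels, up to an explicit rounding term. A stream attaining it to this accuracy stays at the bottom of the query range and mixes two kinds of queries on a schedule given by a scalar equation. We also find the exact Gaussian tail of the profile. The tail is lightest when the query noise is $\sqrt2$ times the threshold noise, and too much threshold noise destroys privacy. Finally, we derive a Rényi bound that vanishes with the sensitivity and yields a fully adaptive Sparse Vector Technique. The main tool is that a shifted Gaussian CDF is a mixture of powers of the unshifted one.

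## 1 INTRODUCTION

Differential Privacy (DP) (Dwork et al., 2006) limits how many statistics of a sensitive dataset can be published accurately. An analyst who monitors a long stream of statistics usually cares about only a few of them. Above Threshold (Dwork et al., 2009) finds the first large one, and repeating it gives the Sparse Vector Technique (SVT).

With Laplace noise, the privacy cost of Above Threshold does not depend on the length of the stream. Gaussian noise is more concentrated, but harder to account for. Zhu and Wang (2020) gave a Rényi bound for unlimited streams of non-negative queries. It restricts the ratio of the two noise scales, and it stays away from zero as the sensitivity vanishes.

Lebensold et al. (2024) computed the largest privacy loss of each output when the queries lie in $[a,b]$. For halting time $t$, their worst case puts $t-1$ queries at the top of the range and the last at the bottom. This stream changes with $t$, and it makes the output $t$ unlikely. It therefore does not say how much any one stream leaks, and for an ex-ante guarantee they fall back on the bound of Zhu and Wang.

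**Contributions.** We identify the least private stream of bounded queries, up to rounding. The privacy profile lies between the integral of an explicit decreasing function and a Riemann sum of the same function (Theorem 5). Neither depends on $b$. The two agree asymptotically as the threshold moves away from $a$, and their ratio tends to one as $\epsilon\to\infty$ whenever the threshold is noisy. From this we obtain the exact tail of the profile and the noise ratio that optimizes it (Theorem 6).

We then show that the mechanism satisfies concentrated DP for every positive noise ratio, with a Rényi bound whose slope at high orders is exact (Theorem 7). At noise levels used by Lebensold et al., this reduces the leading constant under composition by a factor of five.

## 2 PRELIMINARIES

**Differential Privacy.** We write $D\simeq D'$ for neighboring datasets. For distributions $P,Q$ on a countable set, $\epsilon\ge0$ and $\alpha>1$, let
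$$\delta_{P,Q}(\epsilon)=\sup_S\,\{P(S)-e^\epsilon Q(S)\},\qquad \mathbb D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_tP(t)^\alpha Q(t)^{1-\alpha}.$$
A mechanism is $(\epsilon,\delta)$-DP if $\delta_{P,Q}(\epsilon)\le\delta$ whenever $P,Q$ are its output laws on neighbors. It is $(\alpha,R)$-RDP if $\mathbb D_\alpha(P\|Q)\le R$ for all such $P,Q$. In that case it is also $(R+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP (Mironov, 2017).

**Gaussian Above Threshold.** The mechanism draws a threshold $\Theta\sim\mathcal N(\rho,\sigma_X^2)$ and independent noises $Z_t\sim\mathcal N(0,\sigma_Z^2)$, and outputs
$$T=\min\{t: q_t(D)+Z_t\ge\Theta\}.$$
Throughout, the queries take values in $[a,b]$ and have sensitivity at most $\Delta$, where $0<\Delta\le b-a$. It is enough to study fixed infinite streams, on which $T$ is almost surely finite. An adaptive analyst sees only $\bot$ before the halt, so the analyst's coins determine the stream. Ending a stream early is post-processing.

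**Definition 1 (Privacy profile; Balle et al., 2018).** Let $P,Q$ be the laws of $T$ on $D,D'$. We write $\delta(\epsilon)$ and $R(\alpha)$ for the suprema of $\delta_{P,Q}(\epsilon)$ and $\mathbb D_\alpha(P\|Q)$ over all streams and all $D\simeq D'$.

**Theorem 2 (Zhu and Wang, 2020, as stated by Lebensold et al., 2024).** *If $a=0$, $\rho\ge0$ and $\sigma_Z\ge\sqrt3\sigma_X$, then*
$$R(\alpha)\le\frac{\alpha\Delta^2}{\sigma_X^2}+\frac{2\alpha\Delta^2}{\sigma_Z^2}+\frac{\log\big(1+2\sqrt3\pi(1+9\rho^2/\sigma_X^2)e^{\rho^2/\sigma_X^2}\big)}{2(\alpha-1)}.$$

**Hazards.** Let $\Phi$ and $\phi$ be the standard Gaussian CDF and density. Put
$$H=-\log\Phi,\qquad r=-H'=\phi/\Phi,\qquad \kappa=r/H,\qquad h_j(\theta)=H\Big(\frac{\theta-a-j\Delta}{\sigma_Z}\Big).$$
Given $\Theta=\theta$, a query of value $a+j\Delta$ returns $\bot$ with probability $e^{-h_j(\theta)}$. Inside expectations, functions of $\theta$ are evaluated at $\Theta$.

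An *up query* has values $(a+\Delta,a)$ on $(D,D')$, and a *down query* has values $(a,a+\Delta)$. Both exist: take $a+\Delta\mathbf 1[\,\cdot=D]$ and $a+\Delta\mathbf 1[\,\cdot=D']$.

## 3 THE PRIVACY PROFILE OF GAUSSIAN ABOVE THRESHOLD

Our analysis reduces every stream to up and down queries by means of the following identity.

**Lemma 3 (Gaussian shifts are mixtures of powers).** *For every $c\ge0$ there is a real random variable $N_c\ge1$ such that*
$$\Phi(z-c)=\mathbb E\big[\Phi(z)^{N_c}\big]\qquad\text{for all }z\in\mathbb R.$$

Thus a query of value $a+c\sigma_Z$ acts like a random, possibly fractional, number of queries of value $a$. The same number works for every threshold and for both datasets. All proofs are in the appendix.

### 3.1 Warm-Up: No Threshold Noise

When $\sigma_X=0$, the quantities $h_j=h_j(\rho)$ are constants and the answer has a closed form.

**Theorem 4 (Fixed threshold).** *If $\sigma_X=0$, then $e^{-2(h_0+h_1)}\delta_*(\epsilon)\le\delta(\epsilon)\le\delta_*(\epsilon)$ for all $\epsilon\ge0$, where*
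$$\delta_*(\epsilon)=\frac{h_1-h_0}{h_1+h_0}\exp\Big(-\frac{\epsilon h_0}{h_1-h_0}\Big).\tag{1}$$

For example, if $\rho-a\ge4\sigma_Z$ and $\Delta\le\sigma_Z/10$, the two sides differ by less than $0.02\%$. The stream in the lower bound asks about $\epsilon/(h_1-h_0)$ down queries, which accumulate a privacy loss of $\epsilon$ if they all return $\bot$. It then alternates up and down queries, holding the loss at that level until the halt.

### 3.2 Gaussian Threshold Noise

For $x,y\ge0$, define
$$A(x,y)=\mathbb E\big[h_1e^{-xh_1-yh_0}\big],\qquad B(x,y)=\mathbb E\big[h_0e^{-xh_0-yh_1}\big],\qquad F_\epsilon=A-e^\epsilon B.$$
Here $A$ and $B$ are the rates, on $D$ and $D'$, of halting at an up query after $x$ up queries and $y$ down queries. Let
$$f_\epsilon(x)=\sup_{y\ge0}F_\epsilon(x,y),\qquad \delta_*(\epsilon)=\int_0^\infty f_\epsilon(x)\,dx.$$

**Theorem 5 (Privacy profile).** *Let $\sigma_X>0$ and $\epsilon\ge0$. The supremum defining $f_\epsilon(x)$ is attained at the unique solution $y=y_\epsilon(x)$ of*
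$$\mathbb E\big[h_0h_1e^{-xh_1-yh_0}\big]=e^\epsilon\,\mathbb E\big[h_0h_1e^{-xh_0-yh_1}\big].\tag{2}$$
*The function $y_\epsilon$ is increasing, $f_\epsilon$ is positive and non-increasing, and*
$$\sum_{i=2}^\infty f_\epsilon(i)\ \le\ \delta(\epsilon)\ \le\ \int_0^\infty f_\epsilon(x)\,dx.\tag{3}$$
*The lower bound holds for the stream of up and down queries whose $i$-th up query is preceded by $\lceil y_\epsilon(i+1)\rceil$ down queries in total. Moreover,*
$$\gamma\,\delta_*(\epsilon+\lambda)\le\delta(\epsilon)\le\delta_*(\epsilon),\quad\text{where}\quad \gamma=\frac{\mathbb E[h_1e^{-2(h_0+h_1)}]}{\mathbb E[h_1]},\quad e^\lambda=\frac{\mathbb E[h_1e^{-2(h_0+h_{-1})}]}{\mathbb E[h_1e^{-2(h_0+h_1)}]}.\tag{4}$$
*These constants do not depend on $\epsilon$, and $\gamma\to1$ and $\lambda\to0$ as $\rho-a\to\infty$.*

By Lemma 3, any stream is dominated by a random path in the $(x,y)$ plane, and its leakage is the integral of $F_\epsilon\,dx$ along that path. Maximizing over $y$ separately for each $x$ gives the upper bound. The bound is tight because the maximizers increase with $x$, so one stream can follow all of them.

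The only loss comes from rounding this curve to whole queries. Since $1-\gamma\le4\mathbb E[h_1^2]/\mathbb E[h_1]$, the loss is small when queries at the bottom of the range rarely cause a halt. This is the regime in which the mechanism is useful.

At $\epsilon=0$, equation (2) gives $y=x$. The total variation distance is therefore at most $\delta_*(0)=\mathbb E\big[\frac{h_1-h_0}{h_1+h_0}\big]$, which is the average of (1) over $\Theta$. Up to rounding, keeping the noisy threshold secret does not reduce the total variation distance at all. Its benefit appears in the tail.

**Theorem 6 (Exact tail).** *Let $\sigma_X>0$ and*
$$\mu=\Delta\Big(\frac1{\sigma_X}+\frac{2\sigma_X}{\sigma_Z^2}\Big).$$
*As $\epsilon\to\infty$, we have $\delta(\epsilon)/\delta_*(\epsilon)\to1$ and $\log\delta(\epsilon)\sim-\epsilon^2/(2\mu^2)$. Also, $\liminf_{\sigma_X\to\infty}\delta(\epsilon)\ge1/2$ for every fixed $\epsilon$.*

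The constant $\mu$ does not involve $a$, $b$ or $\rho$. For fixed $\sigma_Z$, its minimum is $2\sqrt2\Delta/\sigma_Z$, attained at $\sigma_X=\sigma_Z/\sqrt2$. More threshold noise than this is harmful. A high threshold can be crossed only far in the tail of the query noise, where a shift by $\Delta$ is easy to detect.

### 3.3 Fully Adaptive Composition

Let $z_0=(\Theta-a)/\sigma_Z$, and define
$$U(n)=\mathbb E\big[r(z_0)e^{-nh_0}\big],\qquad V(n)=\mathbb E\big[h_0e^{-nh_0}\big],\qquad I=\frac1{\sigma_Z^2}\int_0^\infty\frac{U(n)^2}{V(n)}\,dn.$$

**Theorem 7 (Rényi DP at every noise ratio).** *Let $\sigma_X>0$. Then $I\le\big((\rho-a)^2+\sigma_X^2+4\sigma_Z^2\big)/\sigma_Z^4$, and for every $\alpha>1$,*
$$R(\alpha)\le R_*(\alpha):=\frac1{\alpha-1}\log\Big(1+\alpha(\alpha-1)\Big[\frac{I\Delta^2}2+\int_0^\infty\big(e^{(\alpha-1)\epsilon}-e^{-\epsilon/2}\big)\delta_*(\epsilon)\,d\epsilon\Big]\Big)<\infty.$$

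1. *As $\alpha\to\infty$, both $R(\alpha)/\alpha$ and $R_*(\alpha)/\alpha$ tend to $\mu^2/2$.*
2. *As $\Delta\to0$, $R_*(\alpha)=\alpha I\Delta^2/2+O(\Delta^3)$ and $\liminf R(\alpha)/R_*(\alpha)\ge\eta^3$. Here $\eta=V(1)/V(0)$, which tends to $1$ as $\rho-a\to\infty$.*

In particular, $R_*(\alpha)/\alpha$ is bounded on $(1,\infty)$, so the mechanism satisfies zero-concentrated DP (Bun and Steinke, 2016).

To obtain an SVT, restart with a fresh threshold after each halt and charge $R_*(\alpha)$ per run. Adaptively chosen $(\alpha,R_i)$-RDP mechanisms, stopped before $\sum_iR_i$ would exceed a budget, are jointly RDP at that budget (Feldman and Zrnic, 2021). The analyst can therefore choose the thresholds, the noise levels and the number of runs adaptively, with no limit on the number of queries. For $k$ runs with the same parameters, as $k\to\infty$ with $k\Delta^2$ fixed, optimizing $\alpha$ gives $(\epsilon,\delta)$-DP with
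$$\epsilon=\Delta\sqrt{2kI\log(1/\delta)}+kI\Delta^2/2+o(1).\tag{5}$$

We do not use the ex-post filter of Lebensold et al. (2024), because its hypotheses are insufficient in general. A mechanism that outputs the dataset with probability $\delta$, and $\bot$ otherwise, meets those hypotheses with $\epsilon_{\max}=0$ and no charge for $\bot$. That filter repeats it until it leaks.

### 3.4 Numerical Computation of Bounds

Every expectation above is a one-dimensional Gaussian integral. The ratio of the two sides of (2) is monotone in $y$, so bisection finds $y_\epsilon(x)$. Since $f_\epsilon$ is non-increasing, left Riemann sums overestimate its integral, and the part beyond $x$ is at most $\mathbb E[e^{-xh_1}]$. Moving the supremum inside the expectation gives a bound that needs no root finding: $\delta_*(\epsilon)$ is at most the average of (1) over $\Theta$.

## 4 COMPARISON WITH EXISTING BOUNDS

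Our comparison is analytic. Take $a=0$, $\rho=0.575$, $\sigma_X=0.1$ and $\sigma_Z=\sqrt3\sigma_X$, within the range of the bike-sharing experiment of Lebensold et al. (2024).

Theorem 2 gives approximately $167\alpha\Delta^2+20.6/(\alpha-1)$, which exceeds $117\Delta$ for every $\alpha$. Composing $k$ runs in RDP thus costs at least $117k\Delta$. Converting each run as in Section 2 and applying advanced composition costs at least $165\Delta\sqrt{k\log(1/\delta)}$.

Theorem 7 gives $I\le512$, so the corresponding term in (5) is at most $32\Delta\sqrt{k\log(1/\delta)}$.

## 5 RELATED WORK

**Gaussian Above Threshold.** The closest works are Zhu and Wang (2020) and Lebensold et al. (2024). The general bound behind Theorem 2 involves a moment, of order above one, of the conditional mean halting time. On the constant stream $a$, that moment is infinite once $\sigma_X\ge\sigma_Z$. Our first step, moving each query by the full sensitivity, follows Lebensold et al. The change of variables that shifts the threshold by $\Delta$ is the classical SVT argument (Lyu et al., 2016).

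**Tests without threshold noise.** Hardt and Rothblum (2010) already used a noiseless threshold. Target charging (Cohen and Lyu, 2023) treats general private tests in this way, at a cost logarithmic in $1/\delta$. Liu et al. (2026) extend it to approximate Rényi filters. The qualitative form of Theorem 4 is thus expected. What it adds is the sharp expression for Gaussian noise.

**Privacy profiles.** Balle and Wang (2018) give the exact profile of the Gaussian mechanism, and Koskela et al. (2024) bound the profile of Report Noisy Max. The integral formula relating profiles to Rényi divergences appears in Balle et al. (2018).

**Maxima of random samples.** Voorn (1987) studied distributions that are stable under maxima over a random integer sample size. Passing from a differential equation to Laplace exponents, as we do for Lemma 3, is standard for continuous-state branching processes (Silverstein, 1968). Equation (6) below is a change of variables in the familiar equation $JJ''=-1$ for $J=\phi\circ\Phi^{-1}$. We do not know of an earlier statement of Lemma 3.

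## 6 CONCLUSION

Up to rounding, the ex-ante privacy of Gaussian Above Threshold is determined by streams at the bottom of the query range. This gives its privacy profile, its exact tail, and a Rényi bound for every positive noise ratio. We have not removed the rounding term, which can matter when the threshold is close to $a$. The profile of the variant that keeps one noisy threshold across several positive answers also remains open.

## A PROOFS FROM SECTION 3

### A.1 Gaussian Shifts

A smooth function $g:(0,\infty)\to[0,\infty)$ is *Bernstein* if $(-1)^{n-1}g^{(n)}\ge0$ for all $n\ge1$. We use two standard facts (Schilling et al., 2012, Chapters 1 and 3):

- Bernstein functions form a convex cone closed under composition and finite pointwise limits.
- If $g$ is Bernstein and $g(0+)=0$, then $e^{-g}$ is the Laplace transform of a probability measure on $[0,\infty)$.

The function $H$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$, so we may define $g=r\circ H^{-1}$.

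**Lemma 8.** *The function $g$ is Bernstein.*

*Proof.* Write $u=H(z)$. From $dz/du=-1/r$ and $r'=-r(z+r)$ we get
$$g'(u)=z+r(z),\qquad g''=g'-1/g.\tag{6}$$
Hence $(e^{-u}g')'=-e^{-u}/g$. Also $e^{-u}g'(u)=z\Phi(z)+\phi(z)\to0$ as $u\to\infty$. Integrating proves the case $n=1$ of
$$g^{(n)}(u)=\int_0^\infty e^{-s}(1/g)^{(n-1)}(u+s)\,ds,\tag{7}$$
and so $g'>0$.

Suppose that (7) holds for $n$ and that $(-1)^{j-1}g^{(j)}\ge0$ for $1\le j\le n$. By Faà di Bruno's formula, $(1/g)^{(n)}$ is a positive combination of terms $(-1)^mg^{-m-1}g^{(n_1)}\cdots g^{(n_m)}$ with $n_i\ge1$ and $\sum_i n_i=n$. Each term has sign $(-1)^n$. Differentiating the second equation in (6) $n-1$ times and using (7) gives
$$g^{(n+1)}(u)=\int_0^\infty e^{-s}\int_0^s(1/g)^{(n)}(u+v)\,dv\,ds=\int_0^\infty e^{-v}(1/g)^{(n)}(u+v)\,dv.$$
The interchange is valid because the integrand has constant sign. This is (7) for $n+1$, and it shows that $(-1)^ng^{(n+1)}\ge0$. ∎

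*Proof of Lemma 3.* The function $G_c(u)=H(H^{-1}(u)-c)$ solves $\partial_cG_c=g(G_c)$ with $G_0(u)=u$. Since $g$ is increasing and concave, it is Lipschitz on $[u,\infty)$, so Euler's scheme converges. That is, $G_c$ is the pointwise limit of the $m$-fold compositions of $u\mapsto u+(c/m)g(u)$. Hence $G_c$ is Bernstein.

Since $G_c(0+)=0$, we have $e^{-G_c(u)}=\mathbb E[e^{-N_cu}]$ for some $N_c\ge0$. From $G_c(u)\ge u$ we get $\mathbb E[e^{-(N_c-1)u}]\le1$ for all $u>0$, which forces $N_c\ge1$ almost surely. Now take $u=H(z)$. ∎

We record some consequences. Since $g$ is increasing and concave with $g(0+)=0$, the function $r$ is decreasing and $\kappa=g(H)/H$ is non-decreasing. Integrating $r=-H'$ and $\kappa=-(\log H)'$ shows that, for $j>i$,
$$h_j-h_i\ \text{ is positive and decreasing in }\theta,\qquad h_j/h_i\ \text{ is non-decreasing in }\theta.\tag{8}$$
The usual Gaussian tail estimate gives $\kappa(z)\sim z$ and $\log H(z)\sim-z^2/2$ as $z\to\infty$.

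Finally, $g''\le0$ reads $r(z+r)\le1$. This gives $r(z)\le(\sqrt{z^2+4}-z)/2$, the inequality of Birnbaum (1942). Since $H\ge1-\Phi$,
$$\kappa(z)\le\frac{\phi(z)}{\Phi(z)(1-\Phi(z))}=r(z)+r(-z)\le\sqrt{z^2+4}.\tag{9}$$

### A.2 The Privacy Profile

We use Chebyshev's association inequality in the following form, which we call *reweighting*. Multiplying a positive density on $\mathbb R$ by a positive non-decreasing function, and normalizing, cannot lower the mean of a non-decreasing function or raise the mean of a non-increasing one. The change is strict if both functions are strictly monotone.

Let $\sigma_X>0$ and let $p$ be the density of $\Theta$. Write $\mathbb E_{x,y}$ for the mean under the density proportional to $p\,h_1e^{-xh_1-yh_0}$. With $z=(\theta-a)/\sigma_Z$, put
$$\Lambda(\theta)=\log\frac{p(\theta)h_1(\theta)}{p(\theta+\Delta)h_{-1}(\theta)}=\frac{\Delta(\theta-\rho+\Delta/2)}{\sigma_X^2}+\int_{z-\Delta/\sigma_Z}^{z+\Delta/\sigma_Z}\kappa(v)\,dv.\tag{10}$$
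This is an increasing bijection of $\mathbb R$.

**Lemma 9.** *Both $B/A$ and $C=\partial_yB/\partial_yA$ are strictly increasing in $x$ and strictly decreasing in $y$. Moreover, $C(x,x)=1$, and $C(x,y)\to0$ as $y\to\infty$.*

*Proof.* Note that $h_j(\theta+\Delta)=h_{j-1}(\theta)$. Substituting $\theta+\Delta$ for $\theta$ in the integral defining $B$ gives
$$B(x,y)=\mathbb E\big[w_xh_1e^{-xh_1-yh_0}\big],\qquad w_x=e^{-\Lambda+x(h_1-h_{-1})}.\tag{11}$$
By (8), $w_x$ decreases strictly to $0$ as $\theta$ grows, and it does not depend on $y$. We have
$$B/A=\mathbb E_{x,y}[w_x],\qquad C=\frac{\mathbb E[w_xh_0h_1e^{-xh_1-yh_0}]}{\mathbb E[h_0h_1e^{-xh_1-yh_0}]}.$$
Raising $y$ by $s$ reweights by the increasing function $e^{-sh_0}$. So both ratios decrease in $y$.

Substituting $\theta-\Delta$ instead gives
$$B/A=\mathbb E_{x,y}\Big[\frac{p(\Theta-\Delta)}{p(\Theta)}e^{-y(h_2-h_0)}\Big].$$
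The integrand is increasing in $\Theta$ and does not depend on $x$, so $B/A$ increases in $x$ by reweighting. By its definition,
$$C(x,y)=\frac{\mathbb E[h_0h_1e^{-xh_0-yh_1}]}{\mathbb E[h_0h_1e^{-xh_1-yh_0}]}=\frac1{C(y,x)}.$$
So $C$ increases in $x$, and $C(x,x)=1$.

For the limit, fix $x$ and $M$, and use the first expression for $C$. The region $\theta\le M$ contributes $O(e^{-yh_0(M)})$ to the numerator. The denominator is at least a positive multiple of $e^{-yh_0(M+1)}$. Hence $\limsup_{y\to\infty}C\le w_x(M)$. Now let $M\to\infty$. ∎

*Proof of Theorem 5.*

**The maximizer.** We have $\partial_yF_\epsilon=(1-e^\epsilon C)\,\partial_yA$ and $\partial_yA<0$. By Lemma 9, the equation $C=e^{-\epsilon}$, which is (2), has a unique solution $y_\epsilon(x)\ge x$, and this solution increases with $x$. The function $F_\epsilon(x,\cdot)$ increases up to $y_\epsilon(x)$ and then decreases strictly to $0$. Hence $f_\epsilon(x)=F_\epsilon(x,y_\epsilon(x))>0$.

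Writing $F_\epsilon=A\,(1-e^\epsilon B/A)$, Lemma 9 also gives
$$F_\epsilon(x',y')\ge f_\epsilon(x)\quad\text{whenever}\quad x'\le x,\quad y'\ge y_\epsilon(x),\quad A(x',y')\ge A(x,y_\epsilon(x)).\tag{12}$$
Taking $y'=y_\epsilon(x)$ shows that $f_\epsilon$ is non-increasing.

**Upper bound.** Fix a set $S$ of halting times and a stream with values $(q_t,q_t')$ on $(D,D')$. For $t\in S$, put $m_t=q_t'$ and raise $q_t$ to $m_t+\Delta$. For $t\notin S$, put $m_t=q_t$ and raise $q_t'$ to $m_t+\Delta$. For fixed noise, raising some queries either leaves $T$ unchanged or moves it to a raised index. So $P(S)$ does not fall and $Q(S)$ does not rise. We use only $m_t\ge a$ from here on, so it is harmless if a raised value exceeds $b$.

Let $N_t$ be the variable from Lemma 3 for $c=(m_t-a)/\sigma_Z$. Take these variables independent of each other and of $\Theta$. Given $\Theta=\theta$, a query of value $m_t+j\Delta$ returns $\bot$ with probability $\mathbb E[e^{-N_th_j(\theta)}]$. Put
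$$x_t=\sum_{i<t,\ i\in S}N_i,\qquad y_t=\sum_{i<t,\ i\notin S}N_i.$$
For $t\in S$, independence gives
$$P(t)=\mathbb E\big[e^{-x_th_1-y_th_0}(1-e^{-N_th_1})\big]=\mathbb E\int_{x_t}^{x_t+N_t}A(x,y_t)\,dx.$$
Exchanging $h_0$ and $h_1$ gives the same formula for $Q(t)$, with $B$ in place of $A$. Therefore
$$P(S)-e^\epsilon Q(S)=\mathbb E\sum_{t\in S}\int_{x_t}^{x_t+N_t}F_\epsilon(x,y_t)\,dx.\tag{13}$$
The intervals do not overlap, $F_\epsilon(x,y_t)\le f_\epsilon(x)$, and $f_\epsilon\ge0$. So (13) is at most $\delta_*(\epsilon)$.

**Lower bound.** The stream in the statement exists because $j_i=\lceil y_\epsilon(i+1)\rceil$ is non-decreasing. Let $S$ be the set of positions of its up queries. Every $N_t$ equals $1$, so (13) becomes
$$\sum_{i\ge1}\int_{i-1}^iF_\epsilon(x,j_i)\,dx.$$
For $x\le i$, the inequality $h_0\le h_1$ gives $xh_1+j_ih_0\le(i+1)h_1+y_\epsilon(i+1)h_0$. Hence $A(x,j_i)\ge A(i+1,y_\epsilon(i+1))$, and (12) gives $F_\epsilon(x,j_i)\ge f_\epsilon(i+1)$. This proves (3). In particular,
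$$\delta(\epsilon)\ge\int_2^\infty f_\epsilon(x)\,dx\ge\delta_*(\epsilon)-2f_\epsilon(0).\tag{14}$$

**Uniform tightness.** Let $\psi=e^{-2(h_0+h_1)}$ and $\chi=e^{-2(h_0+h_{-1})}$. Both increase in $\theta$, while $\chi/\psi$ and $w_x$ decrease. By (11) and reweighting,
$$A(x+2,y+2)=A(x,y)\,\mathbb E_{x,y}[\psi],$$
$$B(x+2,y+2)=A(x,y)\,\mathbb E_{x,y}[w_x\chi]\le B(x,y)\,\mathbb E_{x,y}[\chi].$$
Reweighting also gives
$$\mathbb E_{x,y}[\psi]\ge\mathbb E_{0,0}[\psi]=\gamma,\qquad \frac{\mathbb E_{x,y}[\chi]}{\mathbb E_{x,y}[\psi]}=\mathbb E_{x+2,y+2}[\chi/\psi]\le\mathbb E_{2,2}[\chi/\psi]=e^\lambda.$$
Thus $F_\epsilon(x+2,y+2)\ge\mathbb E_{x,y}[\psi]\,F_{\epsilon+\lambda}(x,y)$. At $y=y_{\epsilon+\lambda}(x)$, this yields $f_\epsilon(x+2)\ge\gamma f_{\epsilon+\lambda}(x)$. Together with (14), it proves (4).

Finally, $1\le e^\lambda\le1/\gamma$ and $1-\gamma\le4\mathbb E[h_1^2]/\mathbb E[h_1]$. To bound this ratio, fix $a$ and $M$, and replace $p$ by the proportional weight $e^{(\rho\theta-\theta^2/2)/\sigma_X^2}$. As $\rho\to\infty$, the region $\theta\le M$ contributes $O(e^{\rho M/\sigma_X^2})$ to the numerator. The denominator is at least a positive multiple of $e^{\rho(M+1)/\sigma_X^2}$. So the upper limit of the ratio is at most $h_1(M)$, which is arbitrarily small. ∎

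*Proof of Theorem 4.* For $\sigma_X=0$, we have $C=e^{(x-y)(h_1-h_0)}$ and $B/A=(h_0/h_1)C$. The conclusions of Lemma 9 hold by inspection, so the proofs of (3) and (14) apply unchanged. Here $y_\epsilon(x)=x+\epsilon/(h_1-h_0)$, and
$$f_\epsilon(x)=(h_1-h_0)\,e^{-\epsilon h_0/(h_1-h_0)}\,e^{-x(h_0+h_1)}.$$
Integrating over $[0,\infty)$ and over $[2,\infty)$ gives the two bounds. ∎

### A.3 The Tail

*Proof of Theorem 6.* By (11),
$$F_\epsilon(x,y)=\mathbb E\Big[h_1e^{-xh_1-yh_0}\big(1-e^{\epsilon-\Lambda+x(h_1-h_{-1})}\big)\Big].\tag{15}$$
Hence
$$f_\epsilon(x)\le\mathbb E\big[h_1e^{-xh_1}(1-e^{\epsilon-\Lambda})_+\big],\qquad \delta_*(\epsilon)\le\mathbb E\big[(1-e^{\epsilon-\Lambda})_+\big].\tag{16}$$
By (10) and $\kappa(z)\sim z$, we have $\Lambda(\theta)\sim\mu\theta/\sigma_X$ as $\theta\to\infty$. So $\theta_\epsilon=\Lambda^{-1}(\epsilon)$ satisfies $\theta_\epsilon\sim\epsilon\sigma_X/\mu$, and
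$$\delta_*(\epsilon)\le\Pr[\Theta>\theta_\epsilon]=e^{-(1+o(1))\epsilon^2/(2\mu^2)}.$$

For the reverse inequality, let $\tau=\theta_{\epsilon+2}$, $y=1/h_0(\tau+\sigma_Z)$ and $0\le x\le1/h_1(\tau)$. On $\theta\ge\tau$, the last factor in (15) is at least $1-1/e$. On $[\tau+\sigma_Z,\tau+2\sigma_Z]$ we also have $xh_1+yh_0\le2$. So for large $\epsilon$, the region $\theta\ge\tau$ contributes at least
$$K_\epsilon=(1-1/e)\,e^{-2}\,\sigma_Z\,p(\tau+2\sigma_Z)\,h_1(\tau+2\sigma_Z)=e^{-O(\epsilon^2)}.$$
The region $\theta<\tau$ contributes at least $-e^{\epsilon-yh_0(\tau)}B(x,0)$, and $B(x,0)\le\mathbb E[h_0]$. The quantity $yh_0(\tau)\ge e^{\kappa((\tau-a)/\sigma_Z)}$ grows exponentially in $\epsilon$, so this negative term is $o(K_\epsilon)$, uniformly in $x$. Integrating over $0\le x\le1/h_1(\tau)$ gives, for large $\epsilon$,
$$\delta_*(\epsilon)\ge\frac{K_\epsilon}{2h_1(\tau)}=e^{-O(\epsilon)}\,p(\tau+2\sigma_Z)=e^{-(1+o(1))\epsilon^2/(2\mu^2)}.$$
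The middle step uses (9) to bound the ratio of the two values of $h_1$.

By (14) and (16),
$$0\le\delta_*(\epsilon)-\delta(\epsilon)\le2h_1(\theta_\epsilon)\Pr[\Theta>\theta_\epsilon]=h_1(\theta_\epsilon)\,e^{o(\epsilon^2)}\,\delta_*(\epsilon).$$
Since $\log h_1(\theta_\epsilon)\sim-\theta_\epsilon^2/(2\sigma_Z^2)$, it follows that $\delta/\delta_*\to1$. This proves both claims about $\epsilon\to\infty$.

For the last claim, alternate down and up queries, starting with a down query, and let $S$ be the even times. Given $\Theta=\theta$, the probabilities of $S$ on $D$ and $D'$ are
$$\frac{e^{-h_0}(1-e^{-h_1})}{1-e^{-h_0-h_1}}\qquad\text{and}\qquad\frac{e^{-h_1}(1-e^{-h_0})}{1-e^{-h_0-h_1}}.$$
Both tend to $0$ as $\theta\to-\infty$. As $\theta\to\infty$ they tend to $1$ and $0$, because $h_1\to0$ and $h_1/h_0\to\infty$. By dominated convergence, $P(S)\to1/2$ and $Q(S)\to0$ as $\sigma_X\to\infty$. ∎

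### A.4 Rényi DP

**Lemma 10.** *For every stream and all $D\simeq D'$, we have $\sum_t\big(\sqrt{P(t)}-\sqrt{Q(t)}\big)^2\le I\Delta^2/4$.*

*Proof.* Write $q_t=q_t'+\Delta s_t$ with $|s_t|\le1$. For $\xi\in[0,1]$, let $P_\xi$ be the law of $T$ for the values $q_t'+\xi\Delta s_t$, all of which are at least $a$. Fix $\xi_0$, and take independent variables $N_t$ from Lemma 3 with $c=(q_t'+\xi_0\Delta s_t-a)/\sigma_Z$. Then
$$P_\xi(T>t)=\mathbb E\exp\Big(-\sum_{i\le t}N_i\,H\Big(z_0-\frac{(\xi-\xi_0)\Delta s_i}{\sigma_Z}\Big)\Big).$$
Since $r=\kappa H$ and $ue^{-u}\le1$, the $\xi$-derivative of the integrand is bounded in absolute value by $(\Delta/\sigma_Z)\kappa(z_0+\Delta/\sigma_Z)$. This bound is integrable, so we may differentiate under the expectation.

Let $n_t=\sum_{i\le t}N_i$. Let $W$ be the continuous function with $W(0)=0$ and slope $s_t$ on $(n_{t-1},n_t)$. At $\xi=\xi_0$, the derivative of $P_\xi(T>t)$ is $-(\Delta/\sigma_Z)\mathbb E[W(n_t)U(n_t)]$. Therefore, at $\xi=\xi_0$,
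$$P_\xi(t)=\mathbb E\int_{n_{t-1}}^{n_t}V,\qquad \partial_\xi P_\xi(t)=\frac\Delta{\sigma_Z}\,\mathbb E\int_{n_{t-1}}^{n_t}(WU)'.$$
By Cauchy–Schwarz, for every $m$,
$$\sum_{t\le m}\frac{(\partial_\xi P_\xi(t))^2}{P_\xi(t)}\le\frac{\Delta^2}{\sigma_Z^2}\,\mathbb E\int_0^{n_m}\frac{((WU)')^2}V.\tag{17}$$

The function $\ell=-U'/V$ is the mean of the decreasing function $r(z_0)$ under the weight $p\,h_0e^{-nh_0}$. It is positive, and by reweighting it is non-increasing in $n$. Expanding the square and integrating by parts give
$$\frac{((WU)')^2}V=\frac{(W')^2U^2}V-\ell\,(W^2U)',\qquad \int_0^n\ell\,(W^2U)'=(\ell W^2U)(n)-\int_0^n\ell'\,W^2U\ge0.$$
As $|W'|\le1$, the right side of (17) is at most $I\Delta^2$. Hence $\|\partial_\xi\sqrt{P_\xi}\|_2\le\Delta\sqrt I/2$ for every $\xi$. Integrating over $[0,1]$ with Minkowski's inequality finishes the proof. ∎

*Proof of Theorem 7.* Cauchy–Schwarz gives $U(n)^2\le V(n)\,\mathbb E[\kappa(z_0)^2h_0e^{-nh_0}]$. Hence $I\le\mathbb E[\kappa(z_0)^2]/\sigma_Z^2$, and (9) gives the stated bound on $I$.

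Both $P$ and $Q$ have full support. Apply Taylor's formula with integral remainder to $u^\beta$ at $u=1$, set $u=P(t)/Q(t)$, and average over $Q$. This gives
$$\sum_tP(t)^\beta Q(t)^{1-\beta}=1+\beta(\beta-1)\int_0^\infty\big(e^{(\beta-1)\epsilon}\delta_{P,Q}(\epsilon)+e^{-\beta\epsilon}\delta_{Q,P}(\epsilon)\big)\,d\epsilon.$$
For $\beta=1/2$, Lemma 10 shows that the integral is at most $I\Delta^2/2$. The integral for $\beta=\alpha$ exceeds the one for $\beta=1/2$ by at most $\int_0^\infty(e^{(\alpha-1)\epsilon}-e^{-\epsilon/2})\delta_*(\epsilon)\,d\epsilon$. This proves $R\le R_*$.

**Part 1.** For any $\nu>\mu$, Theorem 6 gives $\delta_*(\epsilon)=O(e^{-\epsilon^2/(2\nu^2)})$. So $R_*$ is finite and $\limsup R_*(\alpha)/\alpha\le\nu^2/2$. Conversely, the conversion in Section 2 gives $R(\alpha)\ge\epsilon+\log\delta(\epsilon)/(\alpha-1)$ for every $\epsilon\ge0$. Taking $\epsilon=(\alpha-1)\mu^2$ and using Theorem 6 gives $\liminf R(\alpha)/\alpha\ge\mu^2/2$.

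**Part 2.** By (16), $\delta_*(\epsilon)\le\mathbb E[(\Lambda-\epsilon)_+]$. Also $e^{(\alpha-1)\epsilon}-e^{-\epsilon/2}\le\alpha\epsilon e^{\alpha\epsilon}$. So the integral in $R_*$ is at most $\alpha\,\mathbb E[|\Lambda|^3e^{\alpha|\Lambda|}]$. By (9) and (10), $|\Lambda(\theta)|=O(\Delta(1+|\theta|))$ uniformly for $\Delta\le1$. The integral is therefore $O(\Delta^3)$, which gives the expansion of $R_*$.

For the lower bound, alternate up and down queries, starting with an up query. For fixed $t$, as $\Delta\to0$,
$$Q(T>t)-P(T>t)=\frac\Delta{\sigma_Z}U(t)\,\mathbf 1[t\text{ odd}]+o(\Delta).$$
Since $U$ is decreasing, $|P(t)-Q(t)|\ge\Delta U(t)/\sigma_Z+o(\Delta)$. Both $P(t)$ and $Q(t)$ tend to $\int_{t-1}^tV\le V(t-1)$. Now
$$e^{(\alpha-1)\mathbb D_\alpha(P\|Q)}-1=\sum_t\big[P(t)^\alpha Q(t)^{1-\alpha}-\alpha P(t)-(1-\alpha)Q(t)\big].$$
Each term is non-negative and asymptotic to $\alpha(\alpha-1)(P(t)-Q(t))^2/(2Q(t))$. Since $R(\alpha)\to0$, Fatou's lemma gives
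$$\liminf_{\Delta\to0}\frac{R(\alpha)}{\Delta^2}\ge\frac\alpha{2\sigma_Z^2}\sum_{t\ge1}\frac{U(t)^2}{V(t-1)}.$$

The ratios $U(n+1)/U(n)$ and $V(n+1)/V(n)$ are means of the increasing function $e^{-h_0}$. Their weights are $p\,h_0$ multiplied by the increasing functions $\kappa(z_0)e^{-nh_0}$ and $e^{-nh_0}$, respectively. By reweighting, both ratios are at least $\eta$. So for $n\in[t-1,t]$ we have $U(t)\ge\eta U(n)$ and $V(n)\ge\eta V(t-1)$. The sum above is therefore at least $\eta^3\sigma_Z^2I$, as claimed.

Finally, $1-\eta\le\mathbb E[h_0^2]/\mathbb E[h_0]$. This tends to $0$ as $\rho-a\to\infty$, by the argument that ends the proof of Theorem 5. ∎
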